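\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nn}[1]{\|#1\|_{\lambda}}

\title{A Dimension-Free Central Limit Theorem for Certified Lipschitz Networks, with Consequences for Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stability of a learned reconstruction map is usually enforced through a certificate, such as the product of the spectral norms of its weights or the semidefinite program LipSDP. We prove that networks carrying such a certificate obey a central limit theorem with no dependence on the dimension.

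Let $y$ be a sum of independent symmetric vectors with subexponential marginals, none of which carries more than a fraction $1/k$ of the covariance. A network with $N$ neurons and certified constant $\Lambda$ has the same mean on $y$ as on the matching Gaussian, up to $C\Lambda\|y\|_{L^2}(\log^5(Nk)/k)^{1/4}$. For products of spectral norms, a version holds at unlimited width and depends only polylogarithmically on the depth. Up to the same error, such a network cannot beat the best linear estimator. In particular, on random matrices of rank $k$ and for every forward operator, networks with a bounded certified constant and size $\exp(o(k^{1/5}))$ are asymptotically no better than the pseudo-inverse. Constraints on the Jacobian itself have no such effect: ReLU networks of polynomial size and Jacobian norm at most $2$ recover $n\times n$ matrices of rank $k$ to any fixed accuracy from $O(kn)$ measurements.
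\end{abstract}

\section{Introduction}
In a linear inverse problem, a signal $x\in\R^p$ has to be estimated from
\begin{equation}\label{eq:model}
y=Ax+\zeta\in\R^q,
\end{equation}
where $A$ is a known forward operator and $\zeta$ is noise. If the signal and noise are Gaussian, the optimal estimator is linear. The reason to use a neural network $f$ is therefore to exploit non-Gaussian structure, such as low rank. At the same time $f$ should be stable, and this is commonly arranged by bounding the spectral norms of its weights.

Amjad, Lyu and Rodrigues \cite{alr} proposed to regularize the input--output Jacobian $J$ instead. Their generalization bound depends on $\sup\|J\|$ and $\sup\|JA\|$, and in their experiments Jacobian penalties gave better reconstructions than penalties on the weights. Weight norms are known to overestimate the Lipschitz constant of a given network. But training is free to choose a network for which the estimate is good, and norm-constrained networks are now known to be universal \cite{goujon}. So which properties of the data can such a network use, if its size is reasonable?

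We answer this question for a broad class of data: it can use the covariance, and essentially nothing else. The contributions are as follows.
\begin{itemize}
\item We prove a central limit theorem for certified networks (Theorem~\ref{thm:clt}). It holds in every dimension, including those in which the data are far from Gaussian in Wasserstein distance.
\item We deduce that certified networks of subexponential size cannot improve on linear reconstruction (Theorem~\ref{thm:lin}). This holds even if the certificate is only valid on the support of the data.
\item We check that small networks with a bounded Jacobian escape the restriction (Theorem~\ref{thm:jac}). The loss is thus caused by the certificate, and not by stability or by network size.
\end{itemize}
Section~2 reviews earlier work and Section~3 gives the definitions. Section~4 states the main results, Section~5 treats Jacobian constraints, and Section~6 works through two measurement models. The proofs are in Appendix~A.

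\textbf{Notation}: $|\cdot|$ is the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|$ is the spectral norm. For a random vector, $\|z\|_r=(\E|z|^r)^{1/r}$. For a function $F$ we write $\Delta F=F(z)-F(z')$. The letters $c,C,C_0,\dots$ denote positive absolute constants.

\section{Related Work}
\textbf{Certified Lipschitz networks}: Spectral normalization \cite{miyato} is widely used to stabilize discriminators and plug-and-play denoisers \cite{ryu}. LipSDP \cite{fazlyab} is a sharper certificate and underlies several recent architectures \cite{wm}. Anil, Lucas and Grosse \cite{anil} asked whether networks constrained in spectral norm can be universal, and Neumayer et al.\ \cite{neumayer} studied obstructions for particular activations. Goujon \cite{goujon} proved universality with no control on size. Depth lower bounds of order $1/\epsilon$ and $\log(1/\epsilon)$ for approximating certified radii appear in \cite{depth}. Our results allow arbitrary Lipschitz activations, constant accuracy and a polynomial slack in the Lipschitz constant.

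\textbf{High-dimensional central limit theorems}: For general Lipschitz test functions, the number of summands must grow with the dimension \cite{zhai}. Chernozhukov, Chetverikov and Kato \cite{cck} showed that for a maximum of $N$ linear forms, a number of summands polylogarithmic in $N$ suffices. Theorem~\ref{thm:clt} gives this kind of dependence for networks of any depth. The invariance principle of \cite{moo} is another close relative.

\textbf{Other related work}: The signed coupling used below plays the role of the pseudo-densities in lower bounds for convex relaxations \cite{lrs}. Fawzi \cite{fawzi} used hypercontractivity to show that the semidefinite cone has no good small polyhedral approximation, which is the closest antecedent of our low-rank example. The correspondence between Hermite expansions and multilinear statistics is classical \cite{dm}. Test functions that compare a polynomial with its derivatives come from work on polynomial threshold functions \cite{kane,km}. The new step is to show that the Hermite correspondence, after slight smoothing, preserves positivity up to an exponentially small error.

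\section{Setup}
We first describe the data.

\begin{defn}\label{def:diffuse}
A random vector $z$ with finite variance is \emph{regular} if $z$ and $-z$ have the same law and
\[
\|\ip{\theta}{z}\|_r\le r\,\|\ip{\theta}{z}\|_2\qquad\text{for all $\theta$ and all $r\ge2$.}
\]
For an integer $k\ge2$, a random vector $y$ is \emph{$k$-diffuse} if it is a finite sum of independent regular vectors $y_j$ with $\Cov(y_j)\preceq\Cov(y)/k$.
\end{defn}

Centered Gaussian vectors are regular, and linear maps preserve both properties. Our main example is the $n\times n$ matrix of rank at most $k$
\begin{equation}\label{eq:lowrank}
x=\frac1{n\sqrt k}\sum_{j=1}^k u_jv_j^{\top},\qquad u_j,v_j\text{ independent and uniform on }\{\pm1\}^n.
\end{equation}
Here $p=n^2$ and $\Cov(x)=I/p$. Each summand is regular, by Bonami's inequality $\|P\|_r\le(r-1)\|P\|_2$ for quadratic polynomials of signs \cite{od}. Hence $Ax$ is $k$-diffuse for \emph{every} $A$.

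We next describe the networks. A \emph{layerwise network} of depth $d$ has the form
\[
f(z)=W_d\,\phi_{d-1}\big(\cdots\phi_1(W_1z+b_1)\cdots\big)+b_d .
\]
The widths are arbitrary, and each neuron may have its own $1$-Lipschitz activation $\R\to\R$. Its \emph{layerwise constant} is $\prod_l\|W_l\|$. This includes MaxMin networks, since MaxMin acts as the pair (identity, absolute value) in rotated coordinates. Sharper certificates are covered by the following notion.

\begin{defn}\label{def:cert}
Two measurable real functions $a,b$ are \emph{comonotone} on a Borel set $\cY$ if $\Delta a\,\Delta b\ge0$ for all $z,z'\in\cY$. A map $f$ has a \emph{$(\Lambda,N)$-certificate on $\cY$} if there are comonotone pairs $(a_i,b_i)$ with
\begin{equation}\label{eq:cert}
\Lambda^2|z-z'|^2-|f(z)-f(z')|^2=\sum_{i=1}^N\Delta a_i\,\Delta b_i\qquad\text{for all }z,z'\in\cY .
\end{equation}
\end{defn}

The usual certificates have this form, with $N$ at most twice the number of neurons, inputs included.
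\begin{itemize}
\item For a linear layer, $\|W\|^2|\Delta z|^2-|W\Delta z|^2$ is a sum of squares. For a neuron with input $u$ we have $(\Delta u)^2-(\Delta\phi(u))^2=\Delta(u-\phi(u))\,\Delta(u+\phi(u))$. Under composition the constants $\Lambda$ multiply and the sizes $N$ add.
\item For activations with slopes in $[0,1]$, LipSDP finds multipliers $t_i\ge0$ for which
\[
\Lambda^2|\Delta z|^2-|\Delta f|^2-2\sum_it_i\,\Delta\phi(u_i)\,\Delta(u_i-\phi(u_i))
\]
is a positive semidefinite form in the increments of the inputs and hidden units. This form is a sum of squares, which gives \eqref{eq:cert}.
\end{itemize}
Definition~\ref{def:cert} does not require $f$, $a_i$ or $b_i$ to be efficiently computable.

Finally, write $\cR(f)=\|f(y)-x\|_2$ for the root mean squared error in \eqref{eq:model}, and $\cR_{\rm lin}$ for its minimum over linear maps.

\section{Analysis: A Central Limit Theorem}
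Our first result says that a certified network responds to diffuse data as it does to Gaussian data.

\begin{thm}[Central limit theorem]\label{thm:clt}
Let $y\in\R^q$ be $k$-diffuse, let $g\sim\mathcal N(0,\Cov(y))$, and let $f$ take values in any Euclidean space. Put $\Gamma(N)=\log^5(Nk)/k$. Then
\[
|\E f(y)-\E f(g)|\le C\Lambda\|y\|_2\,\omega
\]
in each of the following cases:
\begin{itemize}
\item[(a)] $f$ has a $(\Lambda,N)$-certificate on $\R^q$, and $\omega=\Gamma(N)^{1/4}$;
\item[(b)] $f$ is a layerwise network of depth $d$, any width and layerwise constant $\Lambda$, and $\omega=\Gamma(d)^{1/14}$.
\end{itemize}
\end{thm}

No such statement holds for general Lipschitz functions. Take $y=x$ as in \eqref{eq:lowrank} with $n\gg k$. The distance to the matrices of rank at most $k$ is $1$-Lipschitz and vanishes on $x$, while its mean on $g$ is $1-O(\sqrt{k/n})$. By the theorem, a spectrally normalized discriminator of depth $\exp(o(k^{1/5}))$ detects only a vanishing fraction of this gap, however wide it is.

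The second result concerns reconstruction.

\begin{thm}[No gain over linear reconstruction]\label{thm:lin}
In \eqref{eq:model}, let $x=\sum_jx_j$ be a finite sum of independent regular vectors, and let $\zeta$ be independent centered Gaussian noise, possibly zero. Assume that $\Cov(Ax_j)\preceq\Cov(y)/k$ for all $j$. Then
\[
\cR(f)\ge\cR_{\rm lin}-C\Lambda\|y\|_2\,\omega
\]
in cases (a) and (b) of Theorem~\ref{thm:clt}, and also in the following case:
\begin{itemize}
\item[(c)] $f$ has a $(\Lambda,N)$-certificate on a set that contains $y$ almost surely, and $\omega=\Gamma(N)^{1/14}$.
\end{itemize}
\end{thm}

Three points are worth noting. (1) The bound holds for all weights, so neither more training data nor a better optimizer can help. (2) For the signals \eqref{eq:lowrank} it holds for every $A$. Without noise, $\cR_{\rm lin}^2=1-\operatorname{rank}(A)/p$ is the squared error of the pseudo-inverse. With $A=I$, the theorem says that a certified denoiser cannot beat the Wiener filter. (3) A size restriction is necessary. On a finite set $\cY$, every $\Lambda$-Lipschitz map has a $(\Lambda,|\cY|^2)$-certificate, made of nonnegative multiples of the pairs $(1_{\{z\}},-1_{\{z'\}})$.

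The idea of the proofs is as follows. A coupling that kept $y$ close to $g$ would give Theorem~\ref{thm:clt} at once, but in high dimension none need exist. We construct a \emph{signed} coupling under which the mean of $|y-g|^2$ is small, and which gives every product event a mass of at least $-3e^{-K/4}$, where $K$ can be as large as a power of $k$. Each term on the right of \eqref{eq:cert} is a nonnegative mixture of product events. A certificate with far fewer than $e^{K/4}$ terms therefore treats the signed coupling as a true one.

\section{Jacobian Constraints}
The quantities in the generalization bound of \cite{alr} are $\Lambda_f=\sup\|J\|$ and $\Lambda_{f\circ a}=\sup\|JA\|$. We take both as essential suprema over all of $\R^q$. Keeping them bounded does not force linear behavior. The construction below is a smoothed form of the thresholding estimator of \cite{klt}, and its analysis uses standard tools.

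\begin{thm}\label{thm:jac}
Let $0<\epsilon<1$ and $\bar k=\lceil2400k/\epsilon^2\rceil$. Suppose that
\begin{equation}\label{eq:rip}
\big||AZ|^2-|Z|^2\big|\le\tfrac\epsilon8|Z|^2\quad\text{for all $n\times n$ matrices $Z$ of rank at most $2\bar k$.}
\end{equation}
Then there is a ReLU network $f$ of size polynomial in $n,q,k,1/\epsilon$ such that $\Lambda_f\le2$, and $|f(Ax)-x|\le\epsilon$ whenever $\operatorname{rank}(x)\le k$ and $|x|\le2$.
\end{thm}

\section{Examples}
We consider the two kinds of forward operator used in \cite{alr}.

\subsection{Gaussian measurements}
Let $A$ have independent $\mathcal N(0,1/q)$ entries. Then \eqref{eq:rip} holds with probability exponentially close to one once $q\ge C(\epsilon)kn$ \cite{cp}.

\begin{cor}\label{cor:sep}
Let $x$ be as in \eqref{eq:lowrank}, let $\zeta=0$ and $q\le n^2/2$, and assume \eqref{eq:rip}. Some ReLU network of polynomial size has $\Lambda_f\le2$ and $\cR(f)\le\epsilon+4/n$. On the other hand, $\cR(f)\le1/2$ forces
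\[
Nk\ge\exp\big(c(k/\Lambda^4)^{1/5}\big)\ \text{ in case (a)},\qquad
dk\ge\exp\big(c(k/\Lambda^{14})^{1/5}\big)\ \text{ in case (b)}.
\]
\end{cor}

For $q=\lfloor n^2/2\rfloor$ one may take $k$ proportional to $n$. Then $\|A\|\le3$ with high probability, so the first network also has $\Lambda_{f\circ a}\le6$.

\subsection{Subsampled Fourier measurements}
Diffuseness can also come from the operator. Let an image consist of independent regular patches of $p_0$ pixels, each with covariance $I/p$. Patches that are random sign matrices of rank one give a locally low-rank model of this kind. Let $A$ keep each row of the real orthogonal Fourier matrix independently with probability $1/R$, where $R$ is the acceleration factor.

Write $A_j$ for the columns belonging to patch $j$. Each row of $A_j$ has squared norm at most $2p_0/p$. The matrix Chernoff bound \cite{tropp} gives $\|A_j\|^2\le C(1/R+p_0\log p/p)$ for all $j$, with high probability. Theorem~\ref{thm:lin} then applies with $k$ of order $\min\{R,\,p/(p_0\log p)\}$, once this is large. Without noise, its linear benchmark is the zero-filled reconstruction.

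\section{Conclusion}
On diffuse data, certified Lipschitz networks of subexponential size obey a central limit theorem and reconstruct no better than linear maps. Small networks with bounded Jacobian can be nearly exact on the same data.

We do not claim that the exponents are optimal. The rate in Theorem~\ref{thm:clt} cannot be better than $k^{-1/2}$, as one sees from a normalized sum of $k$ signs and the distance to its lattice. The moment condition excludes very sparse signals built from coordinate spikes. Theorem~\ref{thm:jac} is an existence result and does not say that training finds the network.

\section{Broader Impact}
Certified networks are attractive in medical imaging because their stability can be audited. Our results show that on some data this guarantee removes the advantage over linear methods. They are asymptotic and concern model distributions, so they do not measure that cost on clinical data.

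\appendix
\section{Proofs}
We use the following standard facts \cite{od}. Let $G$ be a standard Gaussian vector with law $\gamma$. Define the symmetric Hermite tensors $H_\ell$ by $e^{\ip{z}{G}-|z|^2/2}=\sum_\ell\ip{H_\ell(G)}{z^{\otimes\ell}}/\ell!$.
\begin{itemize}
\item For $h\in L^2(\gamma)$, the tensors $\hat h_\ell=\E[h(G)H_\ell(G)]$ satisfy $\|h\|_2^2=\sum_\ell|\hat h_\ell|^2/\ell!$. For polynomials, $\hat h_\ell=\E\nabla^\ell h(G)$.
\item The Hermite components $h_m$ of $h$ have mutually orthogonal $\ell$th derivatives, and $\|\nabla^\ell h_m\|_2^2\le m^\ell\|h_m\|_2^2$.
\item For $\rho^2+s^2=1$, the operator $T_\rho h(z)=\E h(\rho z+sG)$ multiplies $h_m$ by $\rho^m$.
\item (Hypercontractivity.) We have $\|T_\rho h\|_{1+\rho^{-2}}\le\|h\|_2$. For polynomials of degree at most $m$ and $r\ge2$, we have $\|P\|_r\le(r-1)^{m/2}\|P\|_2$.
\end{itemize}
A comparison of $L^r$ and $L^2$ norms that holds for every coordinate of a vector also holds for the vector, by the triangle inequality in $L^{r/2}$.

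\subsection{The signed coupling}
Let $y=\sum_jy_j$ be $k$-diffuse on a probability space $\Omega$, with covariance $\Sigma$. Working in the range of $\Sigma$, put $w_j=\Sigma^{-1/2}y_j$, $\Sigma_j=\Cov(w_j)$ and $g=\Sigma^{1/2}G$. Thus $\sum_j\Sigma_j=I$ and $\Sigma_j\preceq I/k$. Define $\cW:L^2(\gamma)\to L^2(\Omega)$ by
\[
\cW h=\sum_{\ell\ge0}\ \sum_{j_1<\dots<j_\ell}\ip{\hat h_\ell}{w_{j_1}\otimes\dots\otimes w_{j_\ell}} .
\]
The terms are orthogonal, so
\[
\|\cW h\|_2^2=\sum_\ell\sum_{j_1<\dots<j_\ell}\ip{\hat h_\ell}{(\Sigma_{j_1}\otimes\dots\otimes\Sigma_{j_\ell})\hat h_\ell}\le\sum_\ell\frac{|\hat h_\ell|^2}{\ell!}=\|h\|_2^2 .
\]
Fix $s\in(0,1)$, and set $\rho=\sqrt{1-s^2}$ and $\cT=\cW T_\rho$. This is a contraction. Acting on vectors coordinatewise, it satisfies
\begin{equation}\label{eq:basic}
\cT1=1,\qquad\cT^*1=1,\qquad\cT g=\rho y,\qquad\cT^*y=\rho g .
\end{equation}

\begin{lem}[Approximate positivity]\label{lem:pos}
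Let $K\ge4$ be an integer with $k\ge C_0K^5/s^4$. For every measurable $h$ with values in $[0,1]$, the negative part of $\cT h$ satisfies
\[
\E(\cT h)_-\le\delta:=3e^{-K/4}.
\]
\end{lem}

\begin{proof}
Put
\[
D=\lceil12K/s^2\rceil,\qquad\lambda=\frac1{100\sqrt D},\qquad\kappa=\frac1{\lambda\sqrt k}.
\]
Since $(K^2\kappa)^2\le CK^5/(s^2k)$, we have $K^2\kappa\le e^{-3}$ if $C_0$ is large. Let $F=T_\rho h+e^{-K}$, and let $Q$ be its Hermite truncation to degree $D$. Then $Q\ne0$ and $\|Q\|_2\le2$.

\emph{Step 1: products of commuting operators.} Give the polynomials of degree at most $D$ the Hilbert norm
\[
\nn{V}^2=\sum_{\ell=0}^D\lambda^{2\ell}|\nabla^\ell V(0)|^2 .
\]
For tuples of polynomials, sum the squared norms. Then $\nn{\nabla V}\le\nn V/\lambda$. With $Z_j=\Sigma_j^{1/2}\nabla$ and $I_j(V)=\nn{Z_jV}^2/\nn V^2$, this gives
\begin{equation}\label{eq:infl}
I_j(V)\le\kappa^2,\qquad\sum_jI_j(V)\le\lambda^{-2}.
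\end{equation}
Let $\xi_j$ be independent standard Gaussian vectors, independent of the $w_j$, and define
\[
S_j=1+\ip{w_j}{\nabla},\qquad
S_j'=\exp\big(\ip{\xi_j}{Z_j}-\tfrac12\ip{Z_j}{Z_j}\big)=\sum_m\frac{\ip{H_m(\xi_j)}{Z_j^{\otimes m}}}{m!}.
\]
All these operators commute. They are unipotent, hence invertible. Put $\bar Q=e^{\ip{\nabla}{\nabla}/2}Q$, so that $\nabla^\ell\bar Q(0)=\hat Q_\ell$. Then
\begin{equation}\label{eq:prod}
\Big(\prod_jS_j\bar Q\Big)(0)=\cW Q,\qquad\prod_jS_j'\bar Q=Q(G+\cdot),\quad\text{where }G=\sum_j\Sigma_j^{1/2}\xi_j .
\end{equation}
We compare the two products through the scale-invariant function
\[
\Psi(V)=\exp\big(-K\,V(0)/\nn V\big)\in[e^{-K},e^K].
\]

\emph{Step 2: the Gaussian product is nearly a positive constant.} For $1\le\ell\le K$ we have
\[
\nabla^\ell F(z)=(\rho/s)^\ell\,\E[h(\rho z+sG)H_\ell(G)].
\]
Pair this with a unit tensor, and apply H\"older's inequality and hypercontractivity with $r=1+K/\ell$. Since $0\le h\le1$ and $F^{-1/r}\le e^{K/r}\le e^\ell$, we obtain
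\[
|\nabla^\ell F(z)|\le s^{-\ell}F(z)^{1-1/r}(K/\ell)^{\ell/2}\sqrt{\ell!}\le F(z)\,(e\sqrt D)^\ell .
\]
Summing the geometric series with ratio $(e/100)^2$ gives $\nn{Q(G+\cdot)-F(G)}\le F(G)/30+\Xi$, where
\[
\Xi^2=\sum_{\ell=0}^K\lambda^{2\ell}|\nabla^\ell(F-Q)(G)|^2+\sum_{\ell=K+1}^D\lambda^{2\ell}|\nabla^\ell Q(G)|^2 .
\]
Expand in Hermite components, and use $\rho^2\le e^{-s^2}$ and $K\lambda^2\le s^2/2$:
\[
\E\,\Xi^2\le\sup_{m>D}\rho^{2m}(1+\lambda^2m)^K+\sum_{\ell>K}(\lambda^2D)^\ell\le e^{-s^2D/2}+10^{-4K}\le2e^{-6K}.
\]
So $\Xi\le e^{-K}/30\le F(G)/30$ outside an event of probability $1800e^{-4K}\le e^{-2K}$. Outside that event, $V=Q(G+\cdot)$ lies within $F(G)/15$ of the constant $F(G)$, and hence $V(0)/\nn V\ge7/8$. It follows that
\begin{equation}\label{eq:gauss}
\E\,\Psi\Big(\prod_jS_j'\bar Q\Big)\le e^{-7K/8}+e^{K}e^{-2K}\le2e^{-3K/4}.
\end{equation}

\emph{Step 3: one replacement has a small relative error.} We claim that for every fixed $V\neq0$,
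\begin{equation}\label{eq:one}
|\E\Psi(S_jV)-\E\Psi(S_j'V)|\le CK^4\kappa^2\,I_j(V)\,\Psi(V).
\end{equation}
Assume $\nn V=1$, and write $a^2=I_j(V)\le\kappa^2$. Evaluation at $0$ is a linear functional of norm one. So on the ball of radius $1/K$ about $V$, the first four derivatives of $U\mapsto U(0)/\nn U$ are bounded by absolute constants, as multilinear forms. On that ball, the $i$th derivative of $\Psi$ is thus at most $CK^i\Psi(V)$ for $i\le4$. Outside it we use $\Psi\le e^{2K}\Psi(V)$. Whenever $V+U\ne0$, these bounds give
\begin{equation}\label{eq:taylor}
\Big|\Psi(V+U)-\sum_{i=0}^3\frac{\Psi^{(i)}(V)[U^{\otimes i}]}{i!}\Big|\le C\Psi(V)\Big((K\nn U)^4+(e^2K\nn U)^K\Big).
\end{equation}
Let $U=(S_j-1)V$ and $U'=(S_j'-1)V=U_1+U_2$, where $U_1=\ip{\xi_j}{Z_j}V$. By \eqref{eq:infl}, the part of $U'$ of Hermite degree $m$ in $\xi_j$ has $L^2$ norm at most $a\kappa^{m-1}/\sqrt{m!}$. For $4\le r\le K$, regularity and hypercontractivity give
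\[
\|U\|_r\le ra,\qquad\|U_1\|_r\le\sqrt r\,a,\qquad\|U_2\|_r\le2ra\kappa,\qquad\|U'\|_r\le ra ,
\]
where the moments are those of $\nn\cdot$. Also $(e^2K^2a)^K\le(e^2K^2a)^4e^{4-K}\le C(Ka)^4$. So for both $U$ and $U'$, the right side of \eqref{eq:taylor} has mean at most $C(Ka)^4\Psi(V)$.

It remains to compare the means of the Taylor terms.
\begin{itemize}
\item The linear terms have mean zero.
\item The vectors $U$ and $U_1$ have the same covariance, and $U_1,U_2$ are uncorrelated. So the quadratic terms differ by at most $CK^2a^2\kappa^2\Psi(V)$.
\item The cubic terms in $U$ alone, or in $U_1$ alone, have mean zero by symmetry. Those containing $U_2$ contribute at most $CK^3a^3\kappa\Psi(V)$.
\end{itemize}
Since $a\le\kappa$, this proves \eqref{eq:one}.

We also need that, for $S=S_j$ and for $S=S_j'$,
\begin{equation}\label{eq:back}
I_j(V)\Psi(V)\le C\,\E[I_j(SV)\Psi(SV)].
\end{equation}
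For every fixed tuple $P$ of polynomials, $\E\nn{(S-1)P}^2\le2\kappa^2\nn P^2$. With probability at least $1/2$, therefore, $S$ changes both $V$ and $Z_jV$ by a relative amount of at most $3\kappa$. Since $Z_jSV=SZ_jV$ and $K\kappa\le e^{-3}$, both $I_j$ and $\Psi$ then change by bounded factors. This proves \eqref{eq:back}.

\emph{Step 4: interpolation.} Independently for each $j$, choose the factor $S_j$ with probability $t$ and $S_j'$ otherwise. Let $V$ be the product applied to $\bar Q$, and let $V_{-j}$ be the same with the $j$th factor omitted. Put $\psi(t)=\E\Psi(V)$. By \eqref{eq:one}, \eqref{eq:back} and \eqref{eq:infl},
\[
\psi'(t)=\sum_j\E\big[\Psi(S_jV_{-j})-\Psi(S_j'V_{-j})\big]
\le CK^4\kappa^2\,\E\Big[\Psi(V)\sum_jI_j(V)\Big]\le\frac{CK^4}{\lambda^4k}\,\psi(t).
\]
The last coefficient is at most $CK^6/(s^4k)\le K/4$ for large $C_0$. By \eqref{eq:gauss}, $\psi(1)\le2e^{-K/2}$.

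Now $\Psi(V)\ge1$ whenever $V(0)\le0$, so \eqref{eq:prod} gives $\mathbb P(\cW Q\le0)\le2e^{-K/2}$. By Cauchy--Schwarz, $\E(\cW Q)_-\le2\sqrt2\,e^{-K/4}$. Finally, $\|\cT h-\cW Q\|_2\le e^{-K}+\rho^D\le2e^{-K}$. These two bounds add up to at most $3e^{-K/4}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:clt}}
Let $y$ and $y'$ be random vectors on spaces $\Omega$ and $\Omega'$. Call a linear contraction $\mathcal U:L^2(\Omega')\to L^2(\Omega)$ an \emph{$\eta$-coupling} if $\mathcal U1=1$, $\mathcal U^*1=1$, and $\E[\alpha\,\mathcal U\beta]\ge-\eta$ for all $[0,1]$-valued $\alpha,\beta$. By Lemma~\ref{lem:pos}, $\cT$ is a $\delta$-coupling of $y$ and $g$.

On finite sums of product functions, define a linear functional by $\tilde\E[\alpha(z)\beta(z')]=\E[\alpha(y)\,\mathcal U\beta(y')]$. For a vector-valued $F$, put
\begin{equation}\label{eq:semi}
[F]^2=\|F(y)\|_2^2+\|F(y')\|_2^2-2\E\ip{F(y)}{\mathcal UF(y')}\ \ge\ \|F(y)-\mathcal UF(y')\|_2^2 .
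\end{equation}
This is a nonnegative quadratic form. It vanishes on constants and is a sum over any orthonormal coordinates of $F$. In particular, $[WF+b]\le\|W\|\,[F]$.

\begin{lem}\label{lem:co}
Let $a,b$ be comonotone on a set with indicator $\chi$, and suppose that $\Delta a\,\Delta b\le B$ there. Then $\tilde\E[\chi(z)\chi(z')\,\Delta a\,\Delta b]\ge-2\eta B$.
\end{lem}
\begin{proof}
We may assume that neither function is constant on the set. Both are nondecreasing functions of $a+b$, so their oscillations are finite and have product at most $B$. Write
\[
\Delta a\,\Delta b=\iint\Delta1_{\{a>t\}}\,\Delta1_{\{b>t'\}}\,dt\,dt',
\]
with $t\in[\inf a,\sup a]$ and $t'\in[\inf b,\sup b]$. By comonotonicity the two level sets are nested, say $E\subseteq E'$. The integrand then equals
\[
1_E(z)(1-1_{E'}(z'))+(1-1_{E'}(z))1_E(z').
\]
After multiplication by $\chi(z)\chi(z')$, each of these terms has $\tilde\E\ge-\eta$. Now integrate.
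\end{proof}

By rescaling, assume from now on that $\Lambda=\|y\|_2=1$. Independence and regularity give $\E\ip\theta y^4\le259(\E\ip\theta y^2)^2$, so $\|y\|_4\le C$. The same holds for $g$.

\begin{lem}\label{lem:cert}
Let $y'$ be $g$ or $y$, and let $\mathcal U$ be an $\eta$-coupling of $y$ and $y'$. Suppose $f$ has a $(1,N)$-certificate on a set $\cY$ that contains both vectors almost surely. Then
\[
[f]^2\le[\mathrm{id}]^2+C/k+8Nk^2\eta .
\]
\end{lem}
\begin{proof}
The map $f$ is $1$-Lipschitz on $\cY$, and $\cY$ meets the unit ball. After subtracting a constant, $|f(z)|\le1+|z|$. Let $\chi$ be the indicator of $\{z\in\cY:|z|\le k\}$. On this set every term of \eqref{eq:cert} is at most $4k^2$. Lemma~\ref{lem:co} gives
\[
\tilde\E[\chi(z)\chi(z')|\Delta f|^2]\le\tilde\E[\chi(z)\chi(z')|z-z'|^2]+8Nk^2\eta .
\]
Let $F$ be $f$ or $\mathrm{id}$. Under the law of either vector we have $\|F\|_4\le C$, $\|1-\chi\|_2\le1/k$ and $\|(1-\chi)F\|_2\le C/k$. Expand $|\Delta F|^2$, and use that $\mathcal U$ is a contraction with $\mathcal U1=1$ and $\mathcal U^*1=1$. This shows that $\tilde\E[\chi(z)\chi(z')|\Delta F|^2]$ is within $C/k$ of $[F]^2$.
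\end{proof}

To remove the width, we bound the error at each neuron relative to that neuron's own size.

\begin{lem}\label{lem:layer}
Let $\mathcal U=\cT$ be as in Lemma~\ref{lem:pos}, with $\delta<1$. A layerwise network of depth $d$ and layerwise constant $1$ satisfies $[f]^2\le[\mathrm{id}]^2+96\,d\,\delta^{s^2/64}$.
\end{lem}
\begin{proof}
We first show that if $\alpha$ or $\beta$ vanishes outside an event of probability at most $\pi\le1$, then
\begin{equation}\label{eq:small}
|\E[\alpha\,\cT\beta]|\le2\pi^{s^2/32}\|\alpha\|_2\|\beta\|_2 .
\end{equation}
A polynomial $P$ of degree at most $m$ that is affine in each $w_j$ satisfies $\|P\|_4\le4^m\|P\|_2$. This is Bonami's induction. Write $P=P_0+\ip{w}{P_1}$, where $w$ is the last vector expressed in coordinates with identity covariance. Symmetry and regularity give
\[
\E_wP^4\le P_0^4+6P_0^2|P_1|^2+256|P_1|^4\le(P_0^2+16|P_1|^2)^2 .
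\]
Hence $\|P\|_4^2\le\|P_0\|_4^2+16\sum_i\|P_{1,i}\|_4^2$, which closes the induction.

Let $\beta_{\le m}$ be the Hermite truncation of $\beta$. The remaining part of $\beta$ contributes at most $\rho^{m+1}\|\alpha\|_2\|\beta\|_2$ to \eqref{eq:small}. If $\alpha$ has small support, then
\[
|\E[\alpha\cT\beta_{\le m}]|\le\|\alpha\|_2\,\pi^{1/4}\|\cT\beta_{\le m}\|_4\le4^m\pi^{1/4}\|\alpha\|_2\|\beta\|_2 .
\]
If $\beta$ has small support, then $\|\beta_{\le m}\|_2^2=\E[\beta\beta_{\le m}]\le\|\beta\|_2\,\pi^{1/4}4^m\|\beta_{\le m}\|_2$, which gives the same bound. Taking $m=\lfloor\log(1/\pi)/16\rfloor$ proves \eqref{eq:small}.

Now rescale and translate the activations so that every $\|W_l\|\le1$, there are no biases, and every activation vanishes at $0$. This changes $f$ only by a constant. Consider a neuron with input $u(z)$ and activation $\phi$, and put $v^2=\|u(y)\|_2^2+\|u(g)\|_2^2$. With $\mu(t)=t^2-\phi(t)^2$,
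\[
[u]^2-[\phi(u)]^2=\E\mu(u(y))+\E\mu(u(g))-2\E[u(y)\,\cT u(g)]+2\E[\phi(u(y))\,\cT\phi(u(g))].
\]
Let $\bar u$ be $u$ clipped to $[-Mv,Mv]$, where $M=\delta^{-1/4}$. Under either law, $u\ne\bar u$ has probability at most $M^{-2}$. Replace $u$ by $\bar u$ on the right. The first two terms do not increase, because $\mu(t)=(t-\phi(t))(t+\phi(t))$ is nondecreasing in $|t|$ on each half-line. By \eqref{eq:small}, the last two change by at most $16M^{-s^2/16}v^2$ in total.

Lemma~\ref{lem:co}, applied to the pair $\bar u\pm\phi(\bar u)$, gives $[\bar u]^2-[\phi(\bar u)]^2\ge-8\delta M^2v^2$. Therefore
\[
[\phi(u)]^2\le[u]^2+48\,\delta^{s^2/64}v^2 .
\]
The input to each layer is a $1$-Lipschitz map that vanishes at $0$, so the values $v^2$ in one layer sum to at most $2$. Linear layers do not increase $[\cdot]$. Summing over layers proves the lemma.
\end{proof}

We can now prove the theorem. Take $\mathcal U=\cT$. By \eqref{eq:basic}, $[\mathrm{id}]^2=2(1-\rho)\le2s^2$. Choose
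\begin{align*}
&\text{(a)}\quad s=C_2\Gamma(N)^{1/4},&&K=\lceil C_1\log(Nk)\rceil;\\
&\text{(b)}\quad s=C_2\Gamma(d)^{1/14},&&K=\lceil C_1s^{-2}\log(dk)\rceil .
\end{align*}
If $s\ge1$, the theorem follows from the Lipschitz bound alone, so assume $s<1$. For $C_1$ large, the last error term in Lemma~\ref{lem:cert} or Lemma~\ref{lem:layer} is at most $1/k$. For $C_2$ large in terms of $C_1$, the hypothesis $k\ge C_0K^5/s^4$ holds. Since $1/k\le s^2$, inequality \eqref{eq:semi} gives
\begin{equation}\label{eq:main}
\|f(y)-\cT f(g)\|_2\le[f]\le Cs .
\end{equation}
Take expectations and use $\cT^*1=1$. \qed

\subsection{Proof of Theorem~\ref{thm:lin}}
Write $\zeta$ as a sum of $k$ independent Gaussian vectors with equal covariances. Together with the $Ax_j$, they exhibit $y$ as $k$-diffuse. Normalize $\Lambda=\|y\|_2=1$ as before.

Let $e$ be $x$ minus its best linear estimate from $y$, so that $\|e\|_2=\cR_{\rm lin}$. Then $e$ is uncorrelated with $y$, and
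\[
\|e\|_2^2=\E\ip xe\le\cR(f)\|e\|_2+\E\ip{f(y)}e .
\]
It suffices to prove that $\E\ip{f(y)}e\le Cs\|e\|_2$, with $s=C_2\omega$. If $s\ge1$, this follows from $\|f(y)-\E f(y)\|_2\le1$. Assume $s<1$.

The vector $e$ is a sum of centered terms, each depending on a single $x_j$ or a single piece of the noise. It is therefore orthogonal to constants and to products of two or more distinct $w_j$. The part of $\cW h$ of degree one is a linear function of $y$, so $e$ is orthogonal to it too. Hence $\cT^*e=0$. In cases (a) and (b), \eqref{eq:main} gives
\[
\E\ip{f(y)}e=\E\ip{f(y)-\cT f(g)}e\le Cs\|e\|_2 .
\]

In case (c) we couple $y$ with itself through $\mathcal U=\cT\cT^*$, taking $K=\lceil C_1s^{-2}\log(Nk)\rceil$. As in case (b), Lemma~\ref{lem:pos} applies. Let $\alpha$ take values in $[0,1]$, and put $\beta=\cT^*\alpha=T_\rho\cW^*\alpha$. Then
\[
\E\beta_-=-\E[\alpha\,\cT1_{\{\beta<0\}}]\le\delta,\qquad\|\beta\|_{1+\rho^{-2}}\le1 .
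\]
Interpolating between these norms gives $\|\beta_-\|_2\le\delta^{s^2/2}$. For two such functions,
\[
\E[\alpha\,\mathcal U\alpha']=\E[\beta\beta']\ge-2\delta^{s^2/2}.
\]
Thus $\mathcal U$ is a $2\delta^{s^2/2}$-coupling. By \eqref{eq:basic} it has $[\mathrm{id}]^2=2s^2$, so Lemma~\ref{lem:cert} gives $[f]\le Cs$ for large $C_1$. Here $[f]^2=2\E\ip{f(y)}{(I-\mathcal U)f(y)}$, the operator $I-\mathcal U$ is positive semidefinite, and $\mathcal Ue=0$. By Cauchy--Schwarz,
\[
\E\ip{f(y)}e=\E\ip{f(y)}{(I-\mathcal U)e}\le[f]\,\|e\|_2\le Cs\|e\|_2 .\qquad\qed
\]

\subsection{Proofs of Theorem~\ref{thm:jac} and Corollary~\ref{cor:sep}}
For an odd function $\varphi$, let $\varphi[Z]$ be the matrix obtained by applying $\varphi$ to the singular values of $Z$.

\begin{lem}\label{lem:net}
Suppose that $|\varphi'|\le1$ and that $\varphi'$ is $M$-Lipschitz. For $B\ge1$ and $0<\eta<1$, some ReLU network differs from $\varphi[\cdot]$ on $[-B,B]^{n_1\times n_2}$ by a map whose supremum and Lipschitz constant are at most $\eta$. Its size is polynomial in $n_1,n_2,B,M,1/\eta$.
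\end{lem}
\begin{proof}
For symmetric matrices $X,X'$ with eigenpairs $(t_i,e_i)$ and $(t_j',e_j')$,
\[
|\varphi(X)-\varphi(X')|^2=\sum_{i,j}(\varphi(t_i)-\varphi(t_j'))^2\ip{e_i}{e_j'}^2 .
\]
Apply this to symmetric dilations. It shows that, for any odd function, the Lipschitz constant of the matrix map is at most that of the scalar function.

On the box, singular values are at most $B'=B\sqrt{n_1n_2}$. Jackson's theorem gives an odd polynomial $P$ of polynomial degree with $|P'-\varphi'|\le\eta/(2B')$ on $[-B',B']$. So $P[\cdot]-\varphi[\cdot]$ has supremum and Lipschitz constant at most $\eta/2$ on the box. The map $P[Z]=\sum_ic_i(ZZ^\top)^iZ$ has an arithmetic circuit of polynomial size. Its coefficients, its intermediate values and their gradients are bounded by some $B''=2^{\rm poly}$.

Multiplication on $[-2B'',2B'']^2$ can be approximated to accuracy $\eta'$ in $W^{1,\infty}$ by a ReLU network of size $O(\log(B''/\eta'))$ \cite{yar,sz}. Substitute such a network for each product gate. Errors in value and in Lipschitz constant grow by a factor of at most $CB''$ per gate, so $\eta'=2^{-\rm poly}$ suffices.
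\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:jac}]
Put $\tau=\epsilon/(8\sqrt k)$. For $t\in[\tau,2\tau]$, let $f_t(z)$ be obtained by soft-thresholding the singular values of $A^\top z$ at level $t$. This operation is the proximal map of $t$ times the nuclear norm $\|\cdot\|_*$.

Let $|z|\le5$. By \eqref{eq:rip}, the $\bar k$ largest singular values of $A^\top z$ have Euclidean norm at most $6$. Since $\bar k\tau^2>36$, the rank of $f_t(z)$ is less than $\bar k$. On this ball, firm nonexpansiveness of proximal maps and \eqref{eq:rip} give
\[
|\Delta f_t|^2\le\ip{A\,\Delta f_t}{z-z'}\le1.1\,|\Delta f_t|\,|z-z'| .
\]
So $f_t$ is $1.1$-Lipschitz there.

Let $\operatorname{rank}(x)\le k$ and $|x|\le2$, so that $|Ax|\le3$. Put $\hat x=f_t(Ax)$. The optimality condition of the proximal map gives
\[
|x-\hat x|^2\le\ip{x-A^\top Ax}{x-\hat x}+t(\|x\|_*-\|\hat x\|_*)\le\big(\tfrac\epsilon8|x|+t\sqrt k\big)|x-\hat x| .
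\]
The last step uses \eqref{eq:rip} on the span of $x$ and $\hat x$. Hence $|x-\hat x|\le\epsilon/2$.

The average of $f_t$ over $t\in[\tau,2\tau]$ inherits both bounds. It equals $\varphi[A^\top z]$ for an odd $\varphi$ whose derivative lies in $[0,1]$ and is $1/\tau$-Lipschitz. Let $\Pi$ be the average of the projections of $\R^q$ onto the centered balls with radii in $[3,4]$. It is $1$-Lipschitz, fixes the ball of radius $3$, and satisfies $|\Pi|\le4$. It is also of the form covered by Lemma~\ref{lem:net}, with $n_2=1$.

Clip the input to $[-3,3]^q$, and then apply $\Pi$, $A^\top$ and $\varphi[\cdot]$. Replace $\Pi$ and $\varphi[\cdot]$ by networks from Lemma~\ref{lem:net}, with $\eta=\epsilon/(20\sqrt n)$ and $B=10\sqrt n$. Decomposing a matrix into rank-one terms in \eqref{eq:rip} shows that $\|A\|\le\sqrt{2n}$. The resulting network has Lipschitz constant at most $(1+\eta)(1.1+\eta\|A\|)\le2$, and error at most $\epsilon/2+2.1\eta\le\epsilon$.
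\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sep}]
We have $|x|^2-1=\frac2{n^2k}\sum_{i<j}\ip{u_i}{u_j}\ip{v_i}{v_j}$, whose second moment is at most $2/n^2$. Since $t\le\frac49(t-1)^2$ for $t\ge4$, it follows that $\E[|x|^21_{\{|x|>2\}}]\le1/n^2$. On the event $|x|>2$, the network of Theorem~\ref{thm:jac} satisfies
\[
|f(Ax)-x|\le|f(0)|+2|Ax|+|x|\le4|x| .
\]
This gives $\cR(f)\le\epsilon+4/n$.

For the lower bounds, \eqref{eq:rip} gives $\|y\|_2\le1.1$, and $q\le n^2/2$ gives $\cR_{\rm lin}\ge1/\sqrt2$. If $\cR(f)\le1/2$, then Theorem~\ref{thm:lin} forces $\Lambda\omega\ge c$, which rearranges to the stated bounds.
\end{proof}

\end{document}
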